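\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,cite,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}[1]{\lceil #1\rceil_{\Q}}

\title{\bf Near-Optimal Control of Nonlinear Spreading Processes\\ via Logarithmic Budget Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much extra budget is needed to solve efficiently the nonconvex problem behind model predictive control (MPC) of networked SIS epidemics with logarithmic resource costs. Let $\tau$ be the effective horizon of the discounted risk. On every directed network, one linear program yields a schedule whose risk under the nonlinear dynamics is within a factor $1+\epsilon$ of the global optimum, using $O(\epsilon^{-1}\log(\tau/\epsilon))$ times the budget at each step. The underlying fact is that the risk satisfies Jensen's inequality up to this rescaling of the allocation. The logarithm cannot be improved: using the Unique Games theorem, we show that with $c\log\tau$ times the budget it is NP-hard to come even within a factor $\exp(\tau^c)$ of the optimum, for an absolute constant $c>0$. An example shows that, for the controller based on linearization, no budget factor depending only on $\tau$ suffices.
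\end{abstract}

\section{Introduction}

Containing an epidemic or a wildfire requires deciding where and when to spend a limited supply of resources on a network \cite{nowzari}. Wang, Zafar and Manchester \cite{wang} pose this as an optimal control problem (OCP) for the mean-field Susceptible-Infected-Susceptible (SIS) model. A fixed budget arrives at each step, interventions persist, their cost is logarithmic in the change of the rates, and the objective is the discounted impact of the outbreak.

This OCP is nonconvex because infection saturates. The controller of \cite{wang} therefore minimizes the risk of the linearized model, as do the related methods in \cite{somers20,somers22,somers23}. The geometric programs of \cite{preciado} also rest on linearization. The linearized risk is an upper bound on the true one. However, the linear model can predict probabilities far above one, and minimizing its risk then says little about the original problem.

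Nonlinear and stochastic MPC schemes have been studied in \cite{selley,kohler,watkins,talaei}. For the equilibrium of a nonlinear SIS model under static investments, \cite{mai} gives convex relaxations that are exact under additional conditions. To our knowledge, no polynomial-time method for the nonlinear dynamic problem on general networks has a nontrivial worst-case guarantee relative to the global optimum.

Such guarantees, with an enlarged budget, are known for combinatorial models in which nodes or edges are deleted \cite{hayrapetyan,babay}. The closest is the firefighter model. On directed layered graphs with $b$ layers, a budget factor $O(\log b)$ suffices to contain a fire \cite{anshelevich,chalermsook}, and this is tight under a variant of the Unique Games Conjecture \cite{lee}. For general graphs, \cite{anshelevich} gives a factor $O(\sqrt n)$. These arguments use cuts. In the SIS model there is nothing to cut: every rate remains positive, contributions of exponentially many walks add up, and an attenuated infection can grow back.

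In this paper, we show that the budget factor needed for the OCP of \cite{wang} is $\Theta(\log\tau)$, where $\tau$ is the effective horizon. Theorem~\ref{thm:main} gives the algorithm, with no condition on the topology or the spectrum of the network. For a fixed discount factor and accuracy, unit node costs and one infected node, the factor is $O(\log\log n)$. Theorem~\ref{thm:hard} gives the matching lower bound. Unlike the logarithm for firefighting, which comes from the accumulation of budget over time, ours is present even when resources are allocated only once.

Our linear program is of the standard local-marginal type \cite{wainwright,chertkov}. The main new ingredient is a comparison between numbers and probability distributions that is preserved by the SIS dynamics (Lemma~\ref{lem:order}). It resembles a family of shortfall risk constraints \cite{follmer}, and it is spread over scales in the spirit of region growing \cite{leighton}. The lower bound starts from the dictatorship test of Svensson, Guruswami and Lee \cite{svensson,guruswami,lee}, and borrows the layout of long and short routes used for length-bounded cuts in \cite{lee}. What we add is an SIS network in which saturation makes continuous allocations behave like deletions.

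Section~\ref{sec:problem} defines the problem. Section~\ref{sec:lp} describes the relaxation and states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:example} compares them with linearization on an example.

\textbf{Notation.} Inequalities and minima of vectors are taken entrywise, $\one$ is the all-ones vector, $\zeta_+=\max\{\zeta,0\}$, and $\log$ is the natural logarithm. Input data of algorithms are rational.

\section{Problem Formulation}\label{sec:problem}

\subsection{Spreading Process}

Consider a directed graph with nodes $\mathcal V=\{1,\dots,n\}$ and edges $\mathcal E$, without loops, where $(i,j)\in\mathcal E$ means that $j$ can infect $i$. The infection probabilities follow the mean-field SIS model with step size $h$:
\begin{equation}\label{eq:sys}
x_i(t+1)=\bigl(1-h\delta_i(t)\bigr)x_i(t)+h\bigl(1-x_i(t)\bigr)\sum_{j:(i,j)\in\mathcal E}\beta_{ij}(t)x_j(t).
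\end{equation}
The outbreak $x(0)\in[0,1]^n$ is given and is nonzero.

\subsection{Risk Model}

Given node costs $C=[c_1,\dots,c_n]>0$ and a discount factor $\alpha\in(0,1)$, the risk and the \emph{effective horizon} are
\begin{equation}\label{eq:risk}
R=\sum_{t=0}^\infty\alpha^tCx(t),\qquad
\tau=\frac1{1-\alpha}\left(2+\log\frac{C\one}{(1-\alpha)\,Cx(0)}\right).
\end{equation}
After time $\tau$, even a fully infected network contributes at most an $e^{-2}$ fraction of the first term of $R$.

\subsection{Intervention Model}

Resources can be spent on the \emph{channels} $e\in\mathcal E\cup\{(i,i):i\in\mathcal V\}$. If $u_e(t)$ is the cumulative allocation to channel $e$, the rates are
\begin{equation}\label{eq:rates}
\beta_{ij}(t)=\overline\beta_{ij}\,e^{-u_{ij}(t)},\qquad
\delta_i(t)=\overline\Delta_i-(\overline\Delta_i-\underline\delta_i)\,e^{-u_{ii}(t)}.
\end{equation}
They must stay within given limits $0<\underline\beta_{ij}\le\beta_{ij}(t)\le\overline\beta_{ij}$ and $0<\underline\delta_i\le\delta_i(t)\le\overline\delta_i<\overline\Delta_i$. We write these limits as $0\le u(t)\le\overline u$. A channel with $\overline u_e=0$ cannot be controlled.

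\begin{assumption}\label{asmp:h}
The step size satisfies $h\bigl(\overline\Delta_i+\sum_j\overline\beta_{ij}\bigr)\le1$ for all $i$.
\end{assumption}

This assumption is in force throughout. It makes \eqref{eq:sys} monotone, like the differential equation that it discretizes. If $h$ satisfies the step-size conditions of \cite{somers22}, then $h/2$ satisfies Assumption~\ref{asmp:h}.

\subsection{Resource Model}

Fix weights $W_e>0$ and a control horizon $L\in\{1,2,\dots,\infty\}$. Let $\U(\Gamma)$ be the set of schedules with $u(t)\le\overline u$ and, with the convention $u(-1)=0$,
\begin{equation}\label{eq:budget}
\begin{gathered}
u(t)\ge u(t-1),\qquad \sum_eW_e\bigl(u_e(t)-u_e(t-1)\bigr)\le\Gamma\qquad(t\ge0),\\
u(t)=u(t-1)\qquad(t\ge L).
\end{gathered}
\end{equation}
This is the logarithmic resource model of \cite{somers20,somers22} with budget $\Gamma$ per step.

\subsection{Problem Statement}

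Writing $R(u)$ for the risk under the schedule $u$, the problem is
\begin{equation}\label{eq:ocp}
R^*(\Gamma)=\inf\{R(u):u\in\U(\Gamma)\}.
\end{equation}
This is the nonconvex OCP of \cite{wang} in the variables $u$. We ask for the smallest $K$ such that a schedule in $\U(K\Gamma)$ with risk at most about $R^*(\Gamma)$ can always be found in polynomial time.

\section{Linear Programming Relaxation}\label{sec:lp}

We write the dynamics as a circuit and replace the value on each wire by a probability distribution. For an accuracy $\epsilon\in(0,1]$, set
\begin{equation}\label{eq:par}
\begin{gathered}
\eta=\frac1{\lceil6/\epsilon\rceil},\qquad
\sigma=\frac{1+\eta}{1-\eta},\qquad
T=\Bigl\lceil\tau\log\frac1\eta\Bigr\rceil,\qquad
S=4T+2,\qquad
K=\Bigl\lceil\frac{3\log(eS)}\eta\Bigr\rceil,\\
d=3+\lceil\log_2(n+1)\rceil,\qquad
q=1-\frac\eta{dT},\qquad
N=\frac{3dT^2}\eta.
\end{gathered}
\end{equation}

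\subsection{Circuit Representation}

Let $y\oplus z=y+z-yz$. Substituting \eqref{eq:rates} into \eqref{eq:sys} and suppressing $t$ on the right gives
\begin{equation}\label{eq:circuit}
x_i(t+1)=\Bigl(1-h\overline\Delta_i-h\sum_j\overline\beta_{ij}\Bigr)x_i
+h(\overline\Delta_i-\underline\delta_i)\,e^{-u_{ii}}x_i
+\sum_jh\overline\beta_{ij}\,\bigl(x_i\oplus e^{-u_{ij}}x_j\bigr).
\end{equation}
The constant coefficients are nonnegative and sum to $1-h\underline\delta_i\in(0,1]$. Hence $x(1),\dots,x(T-1)$ are computed from $x(0)$ by a circuit with values in $[0,1]$ and four kinds of gates:
\[
\text{attenuator } e^{-u_e(t)}y,\qquad
\text{union } y\oplus z,\qquad
\text{average } \lambda y+(1-\lambda)z,\qquad
\text{scaling } \lambda y,
\]
where $\lambda\in[0,1]$. One time step consists of a layer of attenuators, a layer of unions, a balanced tree of averages and a scaling. It has depth at most $d$ and $O(n+|\mathcal E|)$ gates. We call the last three kinds \emph{fixed gates}.

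\subsection{Relaxed OCP}

Let $\Q=\{1,q,\dots,q^N\}$, and let $\up y$ be the smallest element of $\Q$ that is at least $y$. The variables of the relaxation are
\begin{itemize}
\item an allocation $w(0),\dots,w(T-1)$ satisfying \eqref{eq:budget};
\item for each wire, a probability distribution on $\Q$;
\item for each gate, a joint distribution of its inputs and output, whose marginals are the distributions of the corresponding wires.
\end{itemize}
Let $X_i(t)$ have the distribution of the wire $x_i(t)$. For a given gate, write $Y,Z$ for its random inputs and $Y'$ for its random output. The relaxation is
\begin{equation}\label{eq:lp}
\begin{aligned}
\min\quad&J=\sum_{t=0}^{T-1}\alpha^t\sum_ic_i\,\E X_i(t)\\
\mathrm{s.t.}\quad&X_i(0)=\up{x_i(0)}\ \text{a.s.}&&\text{for each node } i,\\
&Y'=\up{\phi(Y,Z)}\ \text{a.s.}&&\text{for each fixed gate }\phi,\\
&e^{-\overline u_e}Y\le Y'\le Y\ \text{a.s.},\quad(1-q)\,\E\log_q(Y'/Y)\le w_e(t)&&\text{for each attenuator }(e,t).
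\end{aligned}
\end{equation}
The almost sure conditions only restrict supports, and $\log_q(Y'/Y)$ is an integer. So \eqref{eq:lp} is a linear program with rational data and $O\bigl((n+|\mathcal E|)TN^2\bigr)$ variables.

Proposition~\ref{prop:relax} says that \eqref{eq:lp} is a relaxation up to discretization error. Proposition~\ref{prop:round} is the central step. Although the local distributions need not come from any global distribution of trajectories, it is enough to scale up the allocation $w$.

\begin{proposition}\label{prop:relax}
For each $u\in\U(\Gamma)$, problem \eqref{eq:lp} has a feasible point with $w(t)=u(t)$ for $t<T$ and $J\le\sigma R(u)$.
\end{proposition}

\begin{proposition}\label{prop:round}
Take a feasible point of \eqref{eq:lp}. Every schedule $0\le\hat u\le\overline u$ with
\begin{equation}\label{eq:uhat}
\hat u(t)=\min\{Kw(t),\overline u\}\qquad(t<T)
\end{equation}
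satisfies $R(\hat u)\le\sigma J$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1]$, and let $K=O(\epsilon^{-1}\log(\tau/\epsilon))$ be given by \eqref{eq:par}.
\begin{enumerate}
\item[(a)] In time polynomial in the input length, $\tau$ and $1/\epsilon$, one can compute a schedule
\[
\hat u\in\U(K\Gamma)\qquad\text{with}\qquad R(\hat u)\le(1+\epsilon)R^*(\Gamma).
\]
\item[(b)] Every random schedule $\mathbf u$ with finitely many values in $\U(\Gamma)$ satisfies
\begin{equation}\label{eq:jensen}
R\bigl(\min\{K\,\E\mathbf u,\overline u\}\bigr)\le(1+\epsilon)\,\E R(\mathbf u).
\end{equation}
\end{enumerate}
\end{theorem}

Only the budget is enlarged. The limits on the rates and the control horizon are respected exactly.

\begin{remark}
The guarantee carries over to the closed loop. Let an MPC controller start from $\hat u$, computed with $L=\infty$. At each step it may replace the rest of its plan by any continuation within budget $K\Gamma$ whose risk is no larger. The risk-to-go $V_t$ of the current plan then satisfies $V_t\ge Cx(t)+\alpha V_{t+1}$. Summing shows that the closed-loop risk is at most $(1+\epsilon)R^*(\Gamma)$. Since \eqref{eq:sys} is deterministic, no feedback policy with budget $\Gamma$ has risk below $R^*(\Gamma)$.
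\end{remark}

\begin{remark}
For fixed $\tau$ and $\epsilon$, the size of \eqref{eq:lp} is nearly linear in that of the network. It grows like $\tau^5$, however, and we have not optimized constants, so we do not claim a real-time method. Our results concern the mean-field model \eqref{eq:sys}, and we make no optimality claim for the underlying Markov process.
\end{remark}

\subsection{Optimality of the Budget Factor}

The order $\log\tau$ is best possible in both parts of Theorem~\ref{thm:main}. Part (a) below uses the Unique Games theorem, conjectured by Khot \cite{khot} and proved in the preprint \cite{ugt}. Nothing else in the paper depends on that theorem.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that the following hold for all sufficiently large $\tau_0$. In both parts, the instances have acyclic graphs, satisfy Assumption~\ref{asmp:h}, and have $\tau\le\tau_0$.
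\begin{enumerate}
\item[(a)] For every $L\in\{1,2,\dots,\infty\}$, given an instance and a number $R_0>0$, it is NP-hard to distinguish
\[
R^*(\Gamma)\le R_0\qquad\text{from}\qquad R^*\bigl((c\log\tau_0)\,\Gamma\bigr)\ge\exp(\tau_0^c)\,R_0.
\]
\item[(b)] There are an instance and a finitely valued random schedule $\mathbf u$ in $\U(\Gamma)$ with
\[
R\bigl(\min\{(c\log\tau_0)\,\E\mathbf u,\overline u\}\bigr)\ge\exp(\tau_0^c)\,\E R(\mathbf u).
\]
\end{enumerate}
\end{theorem}

On an acyclic graph, the linearized system has spectral radius less than one. The hard instances therefore also satisfy the condition on the discount factor assumed in \cite{wang}.

\section{Proofs}\label{sec:proofs}

We first record some consequences of \eqref{eq:par}. Since $\eta\le1/6$, we have $\log(1/\eta)\ge1$, and so
\begin{equation}\label{eq:tail}
\max\{\alpha^T,e^{-T}\}\,\frac{C\one}{1-\alpha}\le e^{-(1-\alpha)T}\frac{C\one}{1-\alpha}\le\eta\,Cx(0).
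\end{equation}
Also $q\ge5/6$ and $N(1-q)=3T$, which give
\begin{equation}\label{eq:q}
q\log(1/q)\le1-q\le\log(1/q),\qquad e^{-4T}\le q^N\le e^{-3T},\qquad q^{dT}\ge1-\eta.
\end{equation}
Each fixed gate has the form
\begin{equation}\label{eq:gate}
\phi(y,z)=\lambda_1y+\lambda_2z-\lambda_3yz,\qquad0\le\lambda_3\le\min\{\lambda_1,\lambda_2\}.
\end{equation}
On $[0,1]^2$, its partial derivatives lie in $[0,\lambda_1]$ and $[0,\lambda_2]$, respectively.

\subsection{Proof of Proposition~\ref{prop:relax}}

Evaluate the circuit under $u$, rounding the initial state and the output of each gate up to $\Q$. Denote the exact value of a wire by $y$ and the value in this rounded evaluation by $\tilde y$. Take $w=u$ and point masses at the rounded values. At an attenuator, $e^{-u_e(t)}\tilde y\le\tilde y'\le\tilde y$. Together with \eqref{eq:q}, this shows that the point is feasible.

Let $f=q^N$, so that $\up y\le\max\{y/q,f\}$. Say that a wire has error $(m,b)$ if $\tilde y\le q^{-m}(y+b)$. The initial wires have error $(1,f)$. If the inputs of a fixed gate have errors $(m,b)$ and $(m,b')$, then
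\[
\phi(\tilde y,\tilde z)\le q^{-m}\phi(q^m\tilde y,q^m\tilde z)\le q^{-m}\bigl(\phi(y,z)+\lambda_1b+\lambda_2b'\bigr).
\]
An attenuator acts here as a scaling. Rounding then increases $m$ by one. It adds $f$ to the second component at attenuators and scalings. It adds nothing at unions and averages, whose outputs are already at least $f$.

Consequently $x_i(t)$ has error $(dt+1,b_t)$, where $b_0=f$ and $b_{t+1}=2b_t+2f$. For $t<T$ we get $b_t\le3\cdot2^Tf\le e^{-T}$. By \eqref{eq:tail}, \eqref{eq:q} and $Cx(0)\le R(u)$,
\[
J\le q^{-dT}\Bigl(R(u)+e^{-T}\frac{C\one}{1-\alpha}\Bigr)\le\frac{1+\eta}{1-\eta}R(u).
\]

\subsection{Proof of Proposition~\ref{prop:round}}

For a scale $s\ge1$ and $\zeta\in\mathbb R$, define
\[
H_s(\zeta)=\int_0^{\zeta_+}\min\{1,e^{s-1-\theta}\}\,d\theta.
\]
This function has three properties.
\begin{enumerate}
\item[(H1)] It is nondecreasing and $1$-Lipschitz, takes values in $[0,s]$, and equals $\zeta_+$ for $\zeta\le s-1$.
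\item[(H2)] The map $r\mapsto H_s(-\log r)$ is convex and nonincreasing on $(0,\infty)$. Indeed, its derivative is $-e^{s-1}$ on $(0,e^{1-s})$, then $-1/r$ on $(e^{1-s},1)$, and $0$ afterwards.
\item[(H3)] For $a\ge0$, we have $H_s(\zeta-a)\le\frac s{s+a}H_{s+a}(\zeta)$. The left side vanishes if $\zeta\le a$. Otherwise $H_{s+a}(\zeta)=a+H_s(\zeta-a)\ge(1+a/s)H_s(\zeta-a)$, by (H1).
\end{enumerate}
Put $K_0=2\log(eS)/\eta$ and
\[
\kappa(s)=\frac2{K_0}\log\frac{eS}s.
\]
Then $\kappa(1)=\eta$, and $s\kappa(s)$ is nondecreasing on $[1,S]$.

All of the random variables $Y,Y',Z$ below take values in $[e^{-(S-2)},1]$. By \eqref{eq:q}, this interval contains $\Q$. For a number $y\in(0,1]$, we write $y\preceq Y$ if
\begin{equation}\label{eq:order}
\E H_s\bigl(\log(y/Y)\bigr)\le s\kappa(s)\qquad\text{for all }s\in[1,S].
\end{equation}
We also declare $0\preceq Y$. The relation depends only on the distribution of $Y$. It holds when $y\le Y$ almost surely, and it is preserved when $y$ decreases. Informally, $Y$ may fall short of $y$ by a factor $e^s$ only with probability about $\kappa(s)$.

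\begin{lemma}\label{lem:order}
Suppose that $y\preceq Y$.
\begin{enumerate}
\item[(i)] We have $(1-\eta)y\le\E Y$.
\item[(ii)] If $z\preceq Z$ and $Y'\ge\phi(Y,Z)$ for a fixed gate $\phi$, then $\phi(y,z)\preceq Y'$, whatever the joint distribution of $Y$ and $Z$.
\item[(iii)] If $Y'=e^{-U}Y$ for a random variable $U\ge0$, then $e^{-K_0\E U}y\preceq Y'$.
\item[(iv)] If $Y'\ge e^{-a}Y$ for a constant $a\ge0$, then $e^{-a}y\preceq Y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), (iii) and (iv) we may assume $y>0$.

(i) Since $H_1(-\log r)=(1-r)_+$, condition \eqref{eq:order} at $s=1$ gives $1-\E Y/y\le\eta$.

(ii) We may assume $\phi(y,z)>0$. Let $r=\min\{Y/y,1\}$ and $r'=\min\{Z/z,1\}$, taking the value $1$ when the denominator is zero. By monotonicity of $\phi$ and $rr'\le r'$,
\[
Y'\ge\phi(ry,r'z)\ge r\cdot\lambda_1y+r'\cdot(\lambda_2z-\lambda_3yz).
\]
The coefficients of $r$ and $r'$ are deterministic, nonnegative, and sum to $\phi(y,z)$. Thus $Y'/\phi(y,z)\ge pr+(1-p)r'$ for a constant $p\in[0,1]$. By (H2), and because $H_s$ vanishes on $(-\infty,0]$,
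\[
\E H_s\Bigl(\log\frac{\phi(y,z)}{Y'}\Bigr)\le p\,\E H_s(-\log r)+(1-p)\,\E H_s(-\log r')\le s\kappa(s).
\]

(iii) Let $a=K_0\E U$, and assume first that $a\le1$. Put $\zeta=\log(y/Y)$ and $\zeta'=\log(e^{-a}y/Y')=\zeta-a+U$. For $s\le S-1$, we use (H1), (H3), and \eqref{eq:order} at the scale $s+a$:
\[
\E H_s(\zeta')\le\E H_s(\zeta-a)+\E U\le s\kappa(s+a)+\frac a{K_0}
=s\kappa(s)-\frac{2s}{K_0}\log\Bigl(1+\frac as\Bigr)+\frac a{K_0}.
\]
This is at most $s\kappa(s)$, because $\log(1+\theta)\ge\theta/2$ on $[0,1]$. For $S-1<s\le S$, note that $\zeta'\le S-2$. Hence (H1) gives
\[
\E H_s(\zeta')=\E H_{S-1}(\zeta')\le(S-1)\kappa(S-1)\le s\kappa(s).
\]
If $a>1$, let $m=\lceil a\rceil$ and apply the first case successively to $e^{-jU/m}Y$ for $j=1,\dots,m$. These variables lie between $Y'$ and $Y$, and so in the permitted interval.

(iv) Here $\log(e^{-a}y/Y')\le\log(y/Y)$, and $H_s$ is nondecreasing.
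\end{proof}

Now evaluate the circuit exactly under $\hat u$. We claim that $y\preceq Y$ on every wire, where $y$ is the exact value and $Y$ has the distribution assigned to that wire by the feasible point. This is true for the initial wires. We proceed in topological order, using at each gate its own joint distribution. This is legitimate because $\preceq$ depends only on marginals.

For a fixed gate, apply (ii). For an attenuator with $\hat u_e(t)=\overline u_e$, apply (iv). For any other attenuator, let $U=\log(Y/Y')$. By \eqref{eq:lp} and \eqref{eq:q},
\[
\hat u_e(t)=Kw_e(t)\ge Kq\,\E U\ge K_0\,\E U,
\]
so (iii) applies. This proves the claim.

By (i), we have $x_i(t)\le\E X_i(t)/(1-\eta)$ for $t<T$. We bound the remaining terms of the risk by \eqref{eq:tail} and use $Cx(0)\le J$:
\[
R(\hat u)\le\frac J{1-\eta}+\eta\,Cx(0)\le\sigma J.
\]

\subsection{Proof of Theorem~\ref{thm:main}}

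Note that $\sigma^2=1+4\eta/(1-\eta)^2\le1+6\eta\le1+\epsilon$.

For (a), solve \eqref{eq:lp}, define $\hat u$ by \eqref{eq:uhat}, and keep it constant from time $T-1$ on. The linear program has polynomial encoding length, so this takes polynomial time. Each increment of $\hat u_e$ lies between $0$ and $K$ times the increment of $w_e$. Hence $\hat u\in\U(K\Gamma)$. The two propositions give $R(\hat u)\le\sigma^2R^*(\Gamma)$.

For (b), average the feasible points that Proposition~\ref{prop:relax} assigns to the values of $\mathbf u$. The result is feasible, with $w=\E\mathbf u$ before time $T$ and $J\le\sigma\,\E R(\mathbf u)$. Proposition~\ref{prop:round} gives \eqref{eq:jensen}.

\subsection{Proof of Theorem~\ref{thm:hard}}

Throughout, $k$ is a sufficiently large integer.

\paragraph{A gap problem.}
The following is a quantitative form of the results in \cite{svensson,guruswami}. We include a proof because the explicit bound $2^{-k^2}$ is what keeps $\log\tau$ linear in $k$.

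\begin{lemma}\label{lem:gap}
Let the input be a finite set $\mathcal N$ and a probability distribution $P$ on $\mathcal N\times\mathcal N$ whose two marginals both equal some $\mu>0$. It is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(Y)] Some $F\subseteq\mathcal N$ with $\mu(F)\le3/k$ meets every sequence $v_1,\dots,v_k$ with $P(v_j,v_{j+1})>0$ for all $j<k$.
\item[(N)] Every $A\subseteq\mathcal N$ with $\mu(A)\ge1/(16k)$ has $P(A\times A)\ge2^{-k^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A unique game is a bipartite graph with a permutation $\pi_{pb}$ of $\{1,\dots,n_0\}$ on each edge $(p,b)$. A labeling $\Lambda$ satisfies the edge if $\Lambda(b)=\pi_{pb}(\Lambda(p))$. On each side, vertices are weighted in proportion to their degrees, with total weight one, and isolated vertices are discarded. We use the Unique Games theorem \cite{ugt} in the equivalent strong form of \cite{khotregev}. For every $\gamma>0$, there is $n_0$ for which it is NP-hard to distinguish between these cases:
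\begin{itemize}
\item some labeling satisfies all edges incident to a set of \emph{good} left vertices of weight at least $1-\gamma$;
\item no labeling satisfies more than a $\gamma$ fraction of the edges.
\end{itemize}
We take $\gamma\le1/k$ small enough in terms of $k$.

Let $\Omega=\mathbb Z_k\cup\{*\}$. Define a distribution $\nu$ on $\Omega^2$ by drawing $(j,j+1)$ with $j$ uniform in $\mathbb Z_k$, and then replacing each entry independently by $*$ with probability $1/k$. Conditioning a function of one entry on $j$ multiplies its variance by at most $1-1/k$. So the maximal correlation of $\nu$ is at most $\rho=1-1/k$.

Let $\mathcal N$ consist of the pairs $(p,a)$ with $p$ a left vertex and $a\in\Omega^{n_0}$. To sample from $P$, draw a right vertex $b$, two independent uniform neighbors $p,p'$ of $b$, and $(a,a')\sim\nu^{\otimes n_0}$. Output the pair $(p,a\circ\pi_{pb})$, $(p',a'\circ\pi_{p'b})$. The two marginals agree.

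In the first case, let $F$ contain $(p,a)$ if $p$ is not good or $a_{\Lambda(p)}\in\{0,*\}$. Then $\mu(F)\le3/k$. Along a sequence as in (Y) that avoids $F$, the entry $a_{\Lambda(p)}$ increases by one modulo $k$ at each step and is never zero. This is impossible for $k$ terms, so (Y) holds.

For the second case we use Mossel's theorem \cite{mossel}, in the form stated in \cite[Theorem~2.1]{lee}. For each $\gamma'>0$, there are $\vartheta>0$ and $d_0$, depending only on $\nu$ and $\gamma'$, with the following property. If all degree-$d_0$ influences of $f:\Omega^{n_0}\to[0,1]$ are at most $\vartheta$, then
\[
\E f(a)f(a')\ge\Pr(G\le-\theta,\ G'\ge\theta)-\gamma'.
\]
Here $G,G'$ are standard Gaussians with correlation $\rho$, and $\Pr(G\ge\theta)=\E f$. The degree-$d_0$ influence of a coordinate is the sum of $\|f_I\|_2^2$ over the Efron--Stein components for which $I$ contains that coordinate and $|I|\le d_0$. These influences are convex in $f$, are at most $1$, and sum to at most $d_0$.

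If $\E f\ge1/(32k)$, then $\theta\le\theta_0=\sqrt{2\log(32k)}$. On $[-\theta_0-1,-\theta_0]\times[\theta_0,\theta_0+1]$, the Gaussian density is at least $(2\pi)^{-1}e^{-k(\theta_0+1)^2}$. Choose $\gamma'$ to be half of this number. For such $f$ with small influences, we obtain $\E f(a)f(a')\ge\gamma'=e^{-O(k\log k)}$.

Given $A$ as in (N), let $f_p(a)$ be the indicator of $(p,a)\in A$. Let $f_b(a)$ be the average of $f_p(a\circ\pi_{pb})$ over the neighbors $p$ of $b$. Then
\[
\mu(A)=\E_b\E f_b,\qquad P(A\times A)=\E_b\E f_b(a)f_b(a').
\]
Call $b$ influential if some coordinate $j_b$ has degree-$d_0$ influence greater than $\vartheta$ on $f_b$. By convexity, $\pi_{pb}^{-1}(j_b)$ then has degree-$d_0$ influence at least $\vartheta/2$ on $f_p$ for at least a $\vartheta/2$ fraction of the neighbors $p$. Each $p$ has at most $2d_0/\vartheta$ coordinates with so large an influence. Label $p$ by a random one of them, if there is any, and label $b$ by $j_b$. In expectation, this satisfies at least a $\vartheta^2/(4d_0)$ fraction of the edges at each influential $b$.

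For small $\gamma$, the influential vertices therefore have weight at most $1/(64k)$. The vertices with $\E f_b\ge1/(32k)$ have weight at least $1/(32k)$. Hence $P(A\times A)\ge\gamma'/(64k)\ge2^{-k^2}$.
\end{proof}

\paragraph{The network.}
Given $P$, we build an instance of \eqref{eq:ocp}. Set $h=1$, $\overline\Delta_i=1/2$, and
\[
M=2^k,\quad D=M^5,\quad t_1=(8k+2)D,\quad\alpha=1-M^{-4},\quad\xi=2^{-M^2},\quad g_\ell=2^{2k-\ell}M^2\ \ (1\le\ell\le2k).
\]
A \emph{delay line} is a directed path in which each node has recovery rate $1/4$ and one incoming edge, of rate $1/4$. An \emph{amplifier} is a directed path in which each node has recovery rate $1/8$ and one incoming edge, of rate $1/2$. The network consists of the following parts.
\begin{itemize}
\item A source, with initial state $1$ and recovery rate $1/(2t_1)$, feeds a delay line of $kD$ nodes. All other nodes have initial state $0$.
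\item For $v\in\mathcal N$ and $0\le\ell\le2k$, there is a \emph{hub} $(v,\ell)$ with recovery rate $1/4$. The end of the first delay line feeds each hub $(v,0)$ at rate $1/4$.
\item For $\ell\ge1$, hub $(v,\ell-1)$ feeds a delay line of $D$ nodes, whose end feeds hub $(v,\ell)$ at rate $1/8$.
\item For $\ell\ge1$, hub $(v,\ell-1)$ also feeds an amplifier of $g_\ell$ nodes, through an edge called $e(v,\ell)$. The end of this amplifier feeds each hub $(v',\ell)$ with $P(v,v')>0$, at rate $P(v,v')/(8\mu(v'))$.
\end{itemize}
Only the edges $e(v,\ell)$ can be controlled. They have $W_e=\mu(v)/g_\ell$ and $\overline u_e=6g_\ell\log2>4g_\ell$. The budget is $\Gamma=24/\min\{L,kD\}$. The final hub $(v,2k)$ has cost $\mu(v)$, the source has cost $\xi$, and the other nodes share a total cost $\xi$ equally.

The graph is acyclic and, for fixed $k$, has polynomial size. Assumption~\ref{asmp:h} holds. Since $Cx(0)=\xi$ and $C\one=1+2\xi$, we have $\tau\le M^6$. Put $R_0=5M^4\alpha^{t_1}$.

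\paragraph{Small risk in case (Y).}
Call $e(v,\ell)$ \emph{treated} if $v\in F$, and allocate $4g_\ell$ to it. The total cost is $8k\mu(F)\le24$. Spreading the allocation evenly over the first $\min\{L,kD\}$ steps gives a schedule in $\U(\Gamma)$. All hubs have state zero up to time $kD$, and by then the allocation is complete.

To bound the state of a final hub at a time $t\le t_1$, we use
\begin{equation}\label{eq:lin}
x_i(t+1)\le(1-\delta_i)x_i(t)+\sum_j\beta_{ij}(t)x_j(t).
\end{equation}
The sum $\sum_j\overline\beta_{ij}$ equals $4\delta_i$ at amplifier nodes, and $\delta_i$ at hubs and delay nodes. Run a particle of initial weight $1$ backward in time from the final hub. At node $i$, it stays with probability $1-\delta_i$. Otherwise it moves to an in-neighbor $j$, chosen with probability proportional to $\overline\beta_{ij}$. Its weight is multiplied by $4$ when it leaves an amplifier node, and also by the current value of $e^{-u_e}$ when it crosses an edge $e$.

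Stop the particle as soon as it has crossed a treated edge, reached the source, or reached time zero. By iterating \eqref{eq:lin}, the state of the hub is at most the expectation of the final weight times the state at the stopping point. There are three possibilities.
\begin{itemize}
\item The particle has crossed a treated edge $e(v,\ell)$. Either the state at the stopping point is zero, or the allocation is complete. In the latter case, since $\sum_{j\ge\ell}g_j<2g_\ell$, the weight is at most $4^{2g_\ell}e^{-4g_\ell}\le e^{-g_\ell}\le\xi$.
\item It has reached the source. By (Y), it has passed through at most $k-1$ amplifiers, and so through at least $kD+(k+1)D$ delay nodes. By Hoeffding's inequality, this has probability at most
\[
\Pr\bigl(\mathrm{Bin}(t_1,\tfrac14)\ge t_1/4+D/2\bigr)\le e^{-D^2/(2t_1)}\le e^{-M^5/(20k)}.
\]
The weight is at most $4^{2g_1}=4^{M^4}$. So the contribution to the expectation is at most $\xi$.
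\item It has stopped elsewhere at time zero, where the state is zero.
\end{itemize}
Thus every final hub has state at most $2\xi$ up to time $t_1$. Since $\alpha^{t_1}\ge e^{-20kM}\ge\xi$,
\begin{equation}\label{eq:yes}
R\le\frac{4\xi+\alpha^{t_1}}{1-\alpha}\le R_0.
\end{equation}

\paragraph{Propagation estimates.}
Below, ``from time $t$'' means at all times in $[t,t_1]$. The source has state at least $1/2$ from time $0$. We need three lower bounds.
\begin{enumerate}
\item[(P1)] \emph{If the input of a delay line of $m$ nodes is at least $a$ from time $t$, where $a\le1/(2m)$, then its end is at least $a/4$ from time $t+4m$.}

By monotonicity, we may assume that the line is zero at time $t$ and that its input equals $a$. Its states then never exceed $a$, so $x_j(t'+1)\ge\frac34x_j(t')+\frac{1-a}4x_{j-1}(t')$. By induction,
\[
x_m(t+t')\ge a(1-a)^m\Pr\bigl(\mathrm{Bin}(t',\tfrac14)\ge m\bigr).
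\]
For $t'\ge4m$, each of the last two factors is at least $1/2$. Here we use that the mean of a binomial distribution is a median when it is an integer \cite{kaas}.

\item[(P2)] \emph{If the input of an amplifier node, after any attenuation, is at least $a$ from time $t$, then its state is at least $\min\{2a,1/4\}$ from time $t+16$.}

We may assume $a\le1/8$. The map $x\mapsto\frac78x+\frac12(1-x)a$ is increasing, and it is at least $x+a/8$ whenever $x\le2a$.

\item[(P3)] \emph{Every hub $i$ satisfies $x_i(t+1)\ge\sum_j\beta_{ij}x_j(t)$.}

If $b\le1/4$ denotes the sum, then $\frac34x+(1-x)b\ge b$.
\end{enumerate}

\paragraph{Large risk in case (N).}
Take any $u\in\U(k\Gamma/2000)$. Since $t_1+1\le10kD$, the total spent by time $t_1$ is at most $240k/2000\le k/8$. So the sets
\[
F_\ell=\{v:u_{e(v,\ell)}(t_1)>g_\ell/2\}
\]
satisfy $\sum_\ell\mu(F_\ell)\le k/4$.

We count the delay lines that the infection can bypass. Let $m_0\equiv0$. Set $m_\ell(v)=m_{\ell-1}(v)+1$ if
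\begin{equation}\label{eq:advance}
P\bigl(\{v'\notin F_\ell:m_{\ell-1}(v')=m_{\ell-1}(v)\}\times\{v\}\bigr)\ge2^{-k^2}\mu(v),
\end{equation}
and $m_\ell(v)=m_{\ell-1}(v)$ otherwise.

Fix $\ell$. For $0\le j<2k$, let $A_j=\{v\notin F_\ell:m_\ell(v)=m_{\ell-1}(v)=j\}$. Condition \eqref{eq:advance} fails on $A_j$, so $P(A_j\times A_j)<2^{-k^2}$. By (N), $\mu(A_j)<1/(16k)$. Therefore
\[
\E_\mu m_\ell-\E_\mu m_{\ell-1}\ge\tfrac78-\mu(F_\ell).
\]
Summing over $\ell$ gives $\E_\mu m_{2k}\ge3k/2$. As $m_{2k}\le2k$, it follows that
\begin{equation}\label{eq:half}
\mu\{v:m_{2k}(v)\ge k\}\ge1/2.
\end{equation}

We claim that hub $(v,\ell)$ has state at least $a_\ell=2^{-k^2-5(\ell+1)}$ from time
\begin{equation}\label{eq:time}
4kD+4D\bigl(\ell-m_\ell(v)\bigr)+\ell+1+16\sum_{j\le\ell}g_j.
\end{equation}
For $\ell=0$, use (P1) with $a=2^{-k^2}\le1/(2kD)$, and then (P3). Let $\ell\ge1$. If $m_\ell(v)=m_{\ell-1}(v)$, apply (P1) and (P3) to the delay line leaving hub $(v,\ell-1)$. They give the bound $a_{\ell-1}/32=a_\ell$ after $4D+1$ further steps.

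Otherwise, consider any $v'$ in the set appearing in \eqref{eq:advance}. From the time given by the induction hypothesis, its amplifier at level $\ell$ has attenuated input at least $e^{-g_\ell/2}a_{\ell-1}$. By (P2), after $16g_\ell$ further steps the end of this amplifier is at least
\[
\min\{2^{g_\ell}e^{-g_\ell/2}a_{\ell-1},\,1/4\}=1/4,
\]
because $g_\ell\ge4^k$. One step later, \eqref{eq:advance} and (P3) show that hub $(v,\ell)$ is at least $2^{-k^2}/32\ge a_\ell$. This proves the claim.

If $m_{2k}(v)\ge k$, the time \eqref{eq:time} at $\ell=2k$ is at most $8kD+2k+1+16M^4\le t_1-D$. Keep only the term at time $t_1-D$ in the risk. Using \eqref{eq:half} and $\alpha^{-D}\ge e^M$, we obtain
\begin{equation}\label{eq:no}
R(u)\ge\tfrac12a_{2k}\,\alpha^{t_1-D}\ge\frac{a_{2k}\,e^M}{10M^4}R_0\ge e^{M/2}R_0.
\end{equation}

\paragraph{Conclusion.}
Choose $k=\lfloor\frac16\log_2\tau_0\rfloor$, so that $\tau\le\tau_0$. For a small absolute constant $c$ and large $\tau_0$, we have $c\log\tau_0\le k/2000$ and $\tau_0^c\le M/2$. Part (a) now follows from Lemma~\ref{lem:gap}, \eqref{eq:yes} and \eqref{eq:no}.

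For (b), let $\mathcal N=\mathbb Z_k$, and let $P$ be uniform on the pairs $(j,j+1)$. Every singleton $F$ satisfies (Y). Let $\mathbf u$ be the schedule constructed above for a uniformly random singleton. Then $\E R(\mathbf u)\le R_0$ by \eqref{eq:yes}. The mean allocation to $e(v,\ell)$ is at most $4g_\ell/k$, and it remains at most $g_\ell/2$ after multiplication by $c\log\tau_0$. For the scaled schedule, every $F_\ell$ is therefore empty, and \eqref{eq:advance} gives $m_\ell\equiv\ell$. So \eqref{eq:half} holds without appeal to (N), and \eqref{eq:no} follows as before.

\section{An Illustrative Example}\label{sec:example}

We show that minimizing the linearized risk, as in \cite{wang,somers22}, admits no guarantee like that of Theorem~\ref{thm:main}. Let $h=L=1$, $\alpha=9/10$ and $\overline\Delta_i=1/2$. A fire starts at a node with state $1$, recovery rate $1/4$ and cost $1$. All other nodes start at zero. The fire can spread along two controllable edges, and no other channel can be controlled.
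\begin{itemize}
\item The first edge enters a forest, which is an amplifier of $g$ nodes, each of cost $1/g$.
\item The second has rate $1/4$ and enters a town, which is a single node with recovery rate $1/4$ and cost $B>1$.
\end{itemize}
Let $u_1,u_2$ be the allocations to these edges, with limits large enough to be inactive, and let $\Gamma=\lceil\log B\rceil$. The effective horizon is $\tau=20+10\log(10(B+2))$, which does not depend on $g$.

Spending the whole budget on the second edge keeps the state of the town below $1/B$. Hence $Cx(t)\le3$ at all times, and $R^*(\Gamma)\le30$.

In the linearized model, a node with one incoming edge multiplies the discounted sum of its input by $\alpha\beta/(1-\alpha+\alpha\delta)$. Before intervention, this factor is $36/17>2$ in the forest and $9/13<1$ at the town. The linearized risk is therefore
\[
B_0+B_1e^{-u_1}+B_2e^{-u_2},\qquad\text{with}\qquad B_1/B_2\ge2^g/(gB).
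\]
Give the linearized controller the budget $K'\Gamma$, for any factor $K'$, and choose $g$ so large that $2^g/(gB)>e^{K'\Gamma}$. The marginal value of $u_1$ then exceeds that of $u_2$ on the whole feasible set, so the minimizer has $u_2=0$. The town has state $1/4$ at time $1$, and the true risk exceeds $B/5$. This loss occurs in the first step, so replanning cannot recover it.

The linearized controller spends everything against a growth in the forest that saturation already prevents. By contrast, Theorem~\ref{thm:main} with $\epsilon=1$ gives risk at most $60$ for every $g$, with a budget factor $O(\log\log B)$ as $B\to\infty$.

\begin{thebibliography}{99}

\bibitem{nowzari} C.~Nowzari, V.~M. Preciado, and G.~J. Pappas, ``Analysis and control of epidemics: A survey of spreading processes on complex networks,'' \emph{IEEE Control Syst. Mag.}, vol.~36, no.~1, 2016.

\bibitem{wang} R.~Wang, A.~Zafar, and I.~R. Manchester, ``Model predictive control of spreading processes via sparse resource allocation,'' arXiv:2210.15798, 2022.

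\bibitem{somers20} V.~L.~J. Somers and I.~R. Manchester, ``Sparse resource allocation for control of spreading processes via convex optimization,'' \emph{IEEE Control Syst. Lett.}, vol.~5, no.~2, 2021.

\bibitem{somers22} V.~L.~J. Somers and I.~R. Manchester, ``Multi-stage sparse resource allocation for control of spreading processes over networks,'' arXiv:2110.07755, 2021.

\bibitem{somers23} V.~L.~J. Somers and I.~R. Manchester, ``Sparse resource allocation for spreading processes on temporal-switching networks,'' arXiv:2302.02079, 2023.

\bibitem{preciado} V.~M. Preciado, M.~Zargham, C.~Enyioha, A.~Jadbabaie, and G.~J. Pappas, ``Optimal resource allocation for network protection against spreading processes,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, no.~1, 2014.

\bibitem{selley} F.~S\'elley, \'A.~Besenyei, I.~Z. Kiss, and P.~L. Simon, ``Dynamic control of modern, network-based epidemic models,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol.~14, no.~1, 2015.

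\bibitem{kohler} J.~K\"ohler, C.~Enyioha, and F.~Allg\"ower, ``Dynamic resource allocation to control epidemic outbreaks: A model predictive control approach,'' in \emph{Proc. American Control Conference}, 2018.

\bibitem{watkins} N.~J. Watkins, C.~Nowzari, and G.~J. Pappas, ``Robust economic model predictive control of continuous-time epidemic processes,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~3, 2020.

\bibitem{talaei} M.~Talaei, A.~Olshevsky, L.~F. White, and I.~Ch. Paschalidis, ``Network epidemic control via model predictive control: Extended version,'' arXiv:2604.13357, 2026.

\bibitem{mai} V.~S. Mai, R.~J. La, and A.~Battou, ``Optimal cybersecurity investments in large networks using SIS model: Algorithm design,'' arXiv:2005.07257, 2020.

\bibitem{hayrapetyan} A.~Hayrapetyan, D.~Kempe, M.~P\'al, and Z.~Svitkina, ``Unbalanced graph cuts,'' in \emph{Proc. ESA}, 2005.

\bibitem{babay} A.~Babay, M.~Dinitz, A.~Srinivasan, L.~Tsepenekas, and A.~Vullikanti, ``Controlling epidemic spread using probabilistic diffusion models on networks,'' arXiv:2202.08296, 2022.

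\bibitem{anshelevich} E.~Anshelevich, D.~Chakrabarty, A.~Hate, and C.~Swamy, ``Approximability of the firefighter problem: Computing cuts over time,'' \emph{Algorithmica}, vol.~62, 2012.

\bibitem{chalermsook} P.~Chalermsook and J.~Chuzhoy, ``Resource minimization for fire containment,'' in \emph{Proc. SODA}, 2010.

\bibitem{lee} E.~Lee, ``Improved hardness for cut, interdiction, and firefighter problems,'' arXiv:1607.05133, 2016.

\bibitem{wainwright} M.~J. Wainwright and M.~I. Jordan, ``Graphical models, exponential families, and variational inference,'' \emph{Found. Trends Mach. Learn.}, vol.~1, 2008.

\bibitem{chertkov} M.~Chertkov \emph{et al.}, ``Graphical models and belief propagation-hierarchy for optimal physics-constrained network flows,'' arXiv:1702.01890, 2017.

\bibitem{follmer} H.~F\"ollmer and A.~Schied, ``Convex measures of risk and trading constraints,'' \emph{Finance Stoch.}, vol.~6, 2002.

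\bibitem{leighton} T.~Leighton and S.~Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' \emph{J. ACM}, vol.~46, no.~6, 1999.

\bibitem{svensson} O.~Svensson, ``Hardness of vertex deletion and project scheduling,'' arXiv:1206.3408, 2012.

\bibitem{guruswami} V.~Guruswami and E.~Lee, ``Simple proof of hardness of feedback vertex set,'' \emph{Theory Comput.}, vol.~12, 2016.

\bibitem{khot} S.~Khot, ``On the power of unique 2-prover 1-round games,'' in \emph{Proc. STOC}, 2002.

\bibitem{ugt} OpenAI, ``The Unique Games theorem,'' preprint, github.com/openai/math, September 2026.

\bibitem{khotregev} S.~Khot and O.~Regev, ``Vertex cover might be hard to approximate to within $2-\varepsilon$,'' \emph{J. Comput. Syst. Sci.}, vol.~74, no.~3, 2008.

\bibitem{mossel} E.~Mossel, ``Gaussian bounds for noise correlation of functions,'' \emph{Geom. Funct. Anal.}, vol.~19, 2010.

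\bibitem{kaas} R.~Kaas and J.~M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Stat. Neerl.}, vol.~34, 1980.

\end{thebibliography}

\end{document}
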